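\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\title{Receding Horizon Learning Can Diverge While Its Estimates Converge to an Exact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receding horizon learning combines a proximal estimator with a predictive controller whose terminal weight grows with the state and with time. We ask whether this scheme works when the estimator succeeds, that is, when the estimates converge to an exact model. We consider minimal single-input plants and a quadratic estimator with a sufficiently long data window and with relaxation parameters bounded away from zero and one. The answer is then yes if and only if the plant has one output and the bound on its order is exact. In every other case, for all admissible horizons and weights, there is an open set of initial data from which the estimates stay controllable and converge exponentially to an exact model, while the state diverges exponentially. If the window is filled beforehand, the estimates can be confined to any neighborhood of the true model. Divergence also occurs without relaxation, for a window of length one and first-order plants of known order with at least four outputs.
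\end{abstract}

\section{Introduction}

An adaptive controller is usually expected to be safe once its model is right. The main concern in certainty equivalence control is therefore that the estimates may approach a wrong model which cannot be stabilized. Ebenbauer, Pfitz and Yu \cite{EPY} address this concern with two devices. Their estimator is relaxed so that each estimate is controllable, and their controller uses a model-independent terminal weight which grows with the state and with time. The scheme needs only an upper bound on the plant order. Its convergence theorem rests on a boundedness assumption for the optimal solutions, which is left unverified. In this work we ask a more basic question: \emph{does the scheme work if the estimates converge to an exact model?}

Several lines of research bear on this question. For plants of known order, the estimates can be kept away from uncontrollable models \cite{Pol,LZ}. If the order is overestimated, the exact models form an affine space \cite{TI}, and all of them are uncontrollable. Closest to our work, Xia, Moore and Gevers \cite{XMG} recognized that this makes adaptive pole assignment ill-conditioned, and proposed to move the cancellations to the origin. More recently, Lai and Bernstein \cite{LB} proved that overparameterized recursive least squares converges to an exact model under excitation. Lee et al.\ \cite{Lee} proved that minimum-norm predictors have stable non-minimal modes, so that the model is stabilizable. On the control side, certainty equivalence predictive control with a suitable fixed terminal cost tolerates small model errors \cite{Shi,Koe}, whereas terminal constraints can destroy robustness for nonlinear systems \cite{Grimm}. The classical instabilities of adaptive loops involve unmodeled dynamics \cite{Rohrs} or a lack of excitation \cite{And}.

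Ill-conditioning alone does not imply instability. A wrong gain creates prediction errors, and the estimator may then correct the gain. We show that this correction can fail forever. To our knowledge, divergence on an open set has not been proved before for a noise-free linear plant whose estimates converge to an exact, stabilizable model.

Our contributions concern single-input systems and the quadratic version of the estimator. First, we show that near an exact uncontrollable model the \emph{direction} of the estimation error selects the feedback gain, and that every gain can be selected. Second, we show that a relaxed estimator with a long window can shrink the error to zero while preserving a destabilizing direction. This holds for every uncontrollable signal model and all admissible horizons and weights. Third, we treat the unrelaxed estimator with a window of length one, for which the gain can lock onto a destabilizing cycle. One example is a pure delay observed by four identical sensors. Finally, we give an initialization under which exact learning does imply convergence.

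\section{Problem Statement}\label{sec:problem}

Consider the signal model
\begin{align}\label{sys}
x(k+1)=Ax(k)+Bu(k)
\end{align}
with $x(k)\in\R^{\bar n}$, $u(k)\in\R$ and $B\neq0$. Let $\mathcal R$ be its reachable subspace, $r=\dim\mathcal R$ and $d=\bar n-r$. Since some rows of \eqref{sys} may be known, we let the models $\Theta=[\hat A~\hat B]$ range over
\[
\mathcal M=\{\Theta:\ \operatorname{im}(\Theta-[A~B])\subseteq\mathcal Y\}
\]
for a subspace $\mathcal Y$. If all entries are estimated, then $\mathcal Y=\R^{\bar n}$. Starting from $\Theta(0)\in\mathcal M$, the estimator of \cite{EPY} with quadratic costs is
\begin{align}\label{est}
\begin{split}
\Theta^*(k)&=\arg\min_{\Theta\in\mathcal M}\sum_{j=k-\bar N}^{k-1}\|x(j+1)-\hat Ax(j)-\hat Bu(j)\|^2+\|\Theta-\Theta(k-1)\|_F^2,\\
\Theta(k)&=(1-\lambda_k)\Theta^*(k)+\lambda_k\Theta(k-1),
\end{split}
\end{align}
with window length $\bar N\ge1$ and relaxation parameters $\lambda_k\in[0,1)$. The controller applies the first input of the solution of
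\begin{align}\label{mpc}
\min\ \sum_{i=0}^{N-1}\big(x_i^\top Qx_i+Ru_i^2\big)+w\,x_N^\top Q_Nx_N
\quad\text{s.t.}\quad x_{i+1}=\hat Ax_i+\hat Bu_i,\ x_0=x(k),
\end{align}
where $\Theta=\Theta(k)$ and $w=w(k)=\alpha\|x(k)\|^2/\epsilon(k)$.

\begin{ass}\label{a1}
$\mathcal Y+\mathcal R=\R^{\bar n}$, $\mathcal Y\cap\mathcal R\neq\{0\}$ and $x(0)\in\mathcal R$.
\end{ass}

\begin{ass}\label{a2}
$N\ge\bar n$, $Q,R,Q_N>0$, $\alpha>0$, and $\epsilon(k)>0$ converges to zero.
\end{ass}

Both assumptions are in force throughout. In a \emph{cold start}, as in \cite{EPY}, the terms with $j<0$ are absent from \eqref{est}, and the initial data are $(x(0),\Theta(0))\in\mathcal R\times\mathcal M$. In a \emph{warm start}, the window holds an earlier trajectory of \eqref{sys} in $\mathcal R$ which ends in $x(0)$ and is part of the initial data. Openness refers to these spaces of initial data.

We use orthogonal coordinates $x=(\xi,\bar\xi)$ with $\mathcal R=\{\bar\xi=0\}$. Then $\xi(k+1)=A_c\xi(k)+bu(k)$ with $(A_c,b)$ controllable. With $\psi=(\xi,u)$, every model can be written as
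\begin{align}\label{split}
\hat Ax+\hat Bu=\begin{bmatrix}A_c\xi+bu\\0\end{bmatrix}+E\psi+Z\bar\xi .
\end{align}
Subscripts $1$ and $2$ denote the first $r$ and the last $d$ rows of a matrix. A model is \emph{exact} if $E=0$. An exact model reproduces every trajectory in $\mathcal R$, and its uncontrollable modes are the eigenvalues of $Z_2$.

We say that a closed loop trajectory \emph{learns and diverges} if
\begin{itemize}
\item[(P1)] every estimate $\Theta(k)$ is controllable,
\item[(P2)] $\Theta(k)$ converges exponentially to an exact model,
\item[(P3)] the optimal states and inputs in \eqref{mpc} are $O(\|x(k)\|)$, uniformly in $k$,
\item[(P4)] $\|x(k)\|\ge c\rho^k$ for some $c>0$ and $\rho>1$.
\end{itemize}
Our aim is to find out when such trajectories exist. Section \ref{sec:control} studies the controller near an exact model. Section \ref{sec:est} adds the estimator, and Section \ref{sec:overall} treats input-output data. Examples follow in Section \ref{sec:ex}. The proofs are collected in the Appendix.

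\section{The Control Scheme near an Exact Model}\label{sec:control}

\subsection{Problem Setup}

Let $d\ge1$. For a fixed model and a fixed weight $w$, problem \eqref{mpc} with $x_0=(\xi_0,0)$ gives a linear law $u_0=K\xi_0$. Write $E=\delta D$ with a small $\delta\ne0$. The pairs $(D,Z)$ which arise from models in $\mathcal M$ form an affine space $\mathcal P$. By Assumption \ref{a1}, the blocks $(D_2,Z_2)$ take all values on $\mathcal P$. Substituting $\bar\xi_i=\delta\zeta_i$ turns the predictor into
\begin{align}\label{scaled}
\xi_{i+1}=A_c\xi_i+bu_i+\delta(D_1\psi_i+Z_1\zeta_i),\qquad
\zeta_{i+1}=Z_2\zeta_i+D_2\psi_i,\qquad \zeta_0=0 .
\end{align}
We call $(D,Z)$ \emph{regular} if \eqref{scaled} with $\delta=0$ is controllable. Let $\ell(\xi,u)$ be the stage cost on $\mathcal R$. For a regular pair, the \emph{limit problem} is
\begin{align}\label{limit}
\min\ \sum_{i=0}^{N-1}\ell(\xi_i,u_i)\quad\text{s.t. \eqref{scaled} with }\delta=0,\quad \xi_N=0,\quad\zeta_N=0 .
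\end{align}
We denote its first input by $K^0\xi_0$. The gain $K^0$ depends only on $(D_2,Z_2)$ and does not change if $D_2$ is multiplied by a nonzero number. Notice that the constraint $\zeta_N=0$ has no counterpart in the plant. It is created by the estimation error, but it does not weaken as the error tends to zero.

\subsection{Results}

\begin{lem}\label{l1}
Uniformly on compact sets of regular pairs, the following holds if $|\delta|>0$ and $1/(w\delta^2)$ are small. The model is controllable, the solution of \eqref{mpc} is $O(\|\xi_0\|)$, and
\begin{align}\label{expand}
K=K^0(D,Z)+\delta K^1(D,Z)+O\big(\delta^2+1/(w\delta^2)\big).
\end{align}
The functions $K^0$ and $K^1$ are rational, and smooth at regular pairs. Adding a matrix $X$ to $D_1$ adds to $K^1$ the derivative of $K^0$ with respect to $[A_c~b]$ in the direction $X$.
\end{lem}

\begin{lem}\label{l2}
For all $Z_2$ in an open dense set and every $L\in\R^{1\times r}$, there is a $D_2$ such that the pair is regular and $K^0=L$.
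\end{lem}

Thus any gain can be produced by arbitrarily accurate controllable models. We also need to know that the term $K^1$ does not degenerate. Fix $a\in\R^r\setminus\{0\}$ with $(a,0)\in\mathcal Y$, and let $D^a$ be the matrix defined by $D^a\psi=(au,0)$.

\begin{lem}\label{l3}
Let $Z_2$ be a Jordan block with eigenvalue $\mu$ and cyclic vector $g$. Let $D_2=g\,[-L~~1]$ and $\Phi=A_c+bL$.

a) For $L$ in a compact set and $\mu$ large, the pair is regular and $K^0=L+(-\mu)^{-d}\varphi(L,1/\mu)$. Adding $\tau D^a$ to $D$ adds $\tau(-\mu)^{-d}\dot\varphi(L,1/\mu)$ to $K^1$. The functions $\varphi$ and $\dot\varphi$ are continuous up to $1/\mu=0$.

b) If $\Phi e=se$ with $e\ne0$ and $|s|\ge1$, then $\varphi(L,0)e\neq0$. If $L$ assigns a generic real spectrum to $\Phi$, then $(\dot\varphi(L,0),\Phi)$ is observable.

c) The pair $(K^1,A_c+bK^0)$ is observable on an open dense subset of $\mathcal P$.
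\end{lem}

\section{The Estimation Scheme in the Loop}\label{sec:est}

\subsection{Problem Setup}

All data lie in $\mathcal R$. Hence \eqref{est} never changes $Z$, and it reduces to
\begin{align}\label{update}
E(k)=E(k-1)\big[\lambda_kI+(1-\lambda_k)(I+S(k))^{-1}\big],\qquad S(k)=\sum_{j=k-\bar N}^{k-1}\psi(j)\psi(j)^\top .
\end{align}
In particular, $\|E(k)\|$ is nonincreasing. Let $K(k)$ be the gain at time $k$ and $\Phi(k)=A_c+bK(k)$.

The mechanism behind our first theorem is as follows. If $S(k)$ is large in all directions, then $E(k)\approx\lambda_kE(k-1)$, so the direction of the error is frozen and so is $K^0$. A constant gain would make $S(k)$ singular. However, the term $\delta K^1$ in \eqref{expand} keeps changing, and the growing state amplifies this small change into strong excitation.

To make this precise, fix $0<\lo\le\hi<1$, a norm $|\cdot|$ on $\R^r$ and a closed cone $\mathcal C$. Consider a matrix $\Phi$ with characteristic polynomial $\sum_{i=0}^r\chi_is^i$ and a row vector $C$. We say that $(\Phi,C)$ \emph{fits} $\mathcal C$ if, for all nonzero $\xi\in\mathcal C$,
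\begin{itemize}
\item[(C1)] $\Phi\xi\in\operatorname{int}\mathcal C$ and $|\Phi\xi|>\lo^{-3}|\xi|$,
\item[(C2)] $|\det\Phi|>\hi^{1/2}|\Phi|^r$, where $|\Phi|$ is the induced norm,
\item[(C3)] $\sum_{i=0}^r\chi_it_iC\Phi^i\xi\neq0$ for every monotone nonconstant sequence $t_0,\dots,t_r$.
\end{itemize}
We also write $\Delta(\Phi,\xi)=|\det[\xi,\Phi\xi,\dots,\Phi^{r-1}\xi]|/|\xi|^r$.

\subsection{Results}

\begin{lem}\label{l4}
Let $\bar N\ge r+1$ and $\lambda_k\in[\lo,\hi]$. Suppose that $(A_c+bK^0,K^1)$ fits $\mathcal C$ at a regular pair $(D^*,Z^*)$. Then there are a neighborhood $\mathcal V$ of this pair and a $\delta^*>0$, both independent of $\{\lambda_k\}$, with the following property. If for some $k_0$ and some $\delta\in(0,\delta^*)$
\begin{align}\label{entry}
\begin{gathered}
(E(k_0)/\delta,Z)\in\mathcal V,\qquad \xi(k_0)\in\mathcal C,\qquad |\xi(k_0)|\ge\delta^{-3},\qquad \Delta(\Phi(k_0),\xi(k_0))\ge\delta^{1/2},\\
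S(k)\ge\delta^{-3}I\quad\text{for }k_0<k\le k_0+r,
\end{gathered}
\end{align}
then (P1)--(P4) hold from time $k_0$ on, and the least eigenvalue of $S(k)$ tends to infinity.
\end{lem}

The following theorem is our main result.

\begin{thm}\label{t1}
Let $d\ge1$, $\bar N\ge r+1$ and $\lambda_k\in[\lo,\hi]\subset(0,1)$.

a) Let $\mathcal U\subseteq\mathcal M$ be any neighborhood of any exact model, for example of $[A~B]$. There is a nonempty open set of warm starts, independent of $\{\lambda_k\}$, from which the closed loop learns and diverges, with all estimates and their limit in $\mathcal U$.

b) For every such sequence $\{\lambda_k\}$, there is a nonempty open set of cold starts from which the closed loop learns and diverges.
\end{thm}

If \eqref{sys} is stabilizable, then for small $\mathcal U$ around $[A~B]$ the limit in a) is stabilizable. If $A$ is Schur stable, then so are all the estimates $\hat A(k)$.

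The scheme of \cite{EPY} admits any relaxation below a fixed $\lambda_{max}<1$ which keeps the estimates controllable, and it suggests $\lambda_k=0$ whenever possible. The next theorem shows that this rule can fail as well. Here the direction of the error alternates instead of being frozen.

\begin{thm}\label{t2}
Let $r=1$, $d\ge3$, $\bar N=1$ and $\lambda_k=0$ for all $k$. Then there is a nonempty open set of cold starts from which the closed loop learns and diverges.
\end{thm}

Both theorems exploit the block $Z$, which the data never correct. For the same reason, a good initial value of $Z$ is kept forever.

\begin{thm}\label{t3}
There is a $\delta_0>0$ such that the following holds for every window length and every relaxation. If $d=0$ or $Z=0$, and if $\|E(k)\|\le\delta_0$ for some $k$, then $x(k)$ and $u(k)$ converge to zero.
\end{thm}

\begin{rem}
If all entries are estimated, then $Z=0$ is enforced by $\hat A(0)=0$, without knowledge of $\mathcal R$. For $\bar n\ge2$ this initial model is uncontrollable, so it is excluded in \cite{EPY}. The idea of placing the surplus modes at the origin is that of \cite{XMG}. By Theorem \ref{t1} a), it is not enough that $Z$ be small.
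\end{rem}

\begin{rem}
For $E=0$ the predictions stay in $\mathcal R$ and $Z$ is irrelevant. By Theorem \ref{t3}, the limit of the estimates in Theorems \ref{t1} and \ref{t2} would therefore drive the state to zero if it were used in their place. The proofs of these two theorems use only the bound $w(k)\ge c\|x(k)\|^2$, and they also cover the terminal constraint $x_N=0$.
\end{rem}

\section{The Overall Scheme}\label{sec:overall}

We now turn to a controllable and observable plant
\begin{align}\label{plant}
z(k+1)=Fz(k)+Gv(k),\qquad y(k)=Hz(k)
\end{align}
of order $n\ge1$ with one input and $p$ outputs. Given a bound $m\ge n$, the scheme of \cite{EPY} uses $u(k)=v(k)$ and
\[
x(k)=\big(y(k),\dots,y(k-m+1),v(k-1),\dots,v(k-m+1)\big).
\]
The rows which shift the past inputs are known, so $\mathcal Y$ is the span of the output coordinates. We assume that $x(0)$ consists of actual measurements, which is automatic for $m=1$.

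\begin{lem}\label{l5}
These signals satisfy a model \eqref{sys} for which Assumption \ref{a1} holds, with $r=n+m-1$ and $d=mp-n$.
\end{lem}

Since $m\ge n$, we have $d=0$ exactly if $p=1$ and $m=n$. Moreover, $x(k)\to0$ implies $z(k)\to0$ by observability. If $z$ is bounded, then so are $v$ and $x$, because $G\neq0$. Theorems \ref{t1} and \ref{t3} therefore answer our question as follows.

\begin{thm}\label{t4}
Consider \eqref{plant} in closed loop with \eqref{est} and \eqref{mpc}. Let Assumption \ref{a2} hold, and let $\bar N\ge n+m$ and $\lambda_k\in[\lo,\hi]\subset(0,1)$. Then the following are equivalent.

(i) Whenever the estimates are controllable and converge to an exact model, $z(k)$ converges to zero.

(ii) $p=1$ and $m=n$.

If (ii) fails, then there is a nonempty open set of cold starts from which the closed loop learns and diverges and $z$ is unbounded.
\end{thm}

\begin{rem}
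Theorem 3 of \cite{EPY} is conditional on its Assumption 5 b), which asks for uniformly bounded gains relating the optimal states and inputs to $x(k)$ along the closed loop. If this means only that such gains exist along the trajectory, then (P3) implies it, and the first example below contradicts that theorem. If it means a bound on the full gain matrices, also off $\mathcal R$, then we do not contradict the theorem. Our results then show that the assumption cannot be dropped, even when the estimates converge to an exact model.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{A pure delay with four sensors}

Let $z(k+1)=3v(k)$ and $y=(1,1,1,1)^\top z$, with $m=1$, $N=4$, $\bar N=1$ and $\lambda_k=0$. Then $\xi=2z$, $A_c=0$, $b=6$ and $d=3$. Consider the exact model with $Z_1=0$ and with $Z_2$ a companion matrix of
\[
\chi(s)=s^3+0.45s^2-0.72s-0.648 .
\]
This model is Schur stable. Indeed, $\chi(0.9)<0<\chi(1)$, so there is a root in $(0.9,1)$. The other two roots have a product in $(0.648,0.72)$ and a sum in $(-1.45,-1.35)$, so they are complex and lie in the unit disc.

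By the proof of Theorem \ref{t2}, the ratio $\kappa_k=\xi(k+1)/\xi(k)$ follows, up to small errors, the map
\[
\kappa\mapsto\kappa-\kappa^4/\chi(\kappa).
\]
This map exchanges $6/5$ and $-6/5$, and its derivative vanishes at $-6/5$. Along this attracting cycle, the estimation error is multiplied by $12/13$ in each step and the state grows by $6/5$. Since $(12/13)(6/5)>1$, the terminal weight outgrows the accuracy of the model. Hence, for all $Q,R,Q_N,\alpha,\epsilon$ in Assumption \ref{a2}, the loop learns and diverges from an open set of cold starts. All its estimates are stable and can be kept arbitrarily close to the above model.

\subsection{The linear example of \cite{EPY}}

If its uncontrollable state is zero, the linear plant simulated in \cite{EPY} is a minimal plant with $n=2$ and $p=1$. The tuning there is $m=4$, $\bar N=8$ and $N=20$, which gives $r=5$ and $d=2$. Theorem \ref{t1} applies to it whenever the relaxation parameters stay in a compact subset of $(0,1)$.

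\section{Conclusion and Outlook}

We asked whether receding horizon learning is safe when its estimator succeeds. For minimal single-input plants, long windows and a persistently relaxed quadratic estimator, this is so only for one output and an exactly known order. Otherwise a vanishing error makes the surplus modes of the model controllable, and the terminal weight forces the controller to act on them. Neither stability of these modes nor strong excitation prevents the resulting divergence.

Some cases are not covered. The most important one is $\lambda_k=0$ with $\bar N\ge2$, where the error can decay faster than exponentially. We have also not treated several inputs or nonquadratic estimators. Our open sets consist of large initial states, and we have not estimated their size. Finally, Theorem \ref{t3} assumes that the error becomes small, so it is not a global convergence result.

\appendix

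\subsection{Proof of Lemma \ref{l1}}

Stack the inputs in a vector $\mathbf u$. By \eqref{scaled}, the stage costs add up to $\mathbf u^\top\Omega\mathbf u+2\mathbf u^\top\Omega_0\xi_0$ plus a term without $\mathbf u$, where $\Omega>0$. Further, $(\xi_N,\zeta_N)=A_N\xi_0+B_N\mathbf u$. These four matrices are polynomial in $(D,Z,\delta)$. The terminal cost is the quadratic form in $(\xi_N,\zeta_N)$ with matrix $W^{-1}=w\Lambda Q_N\Lambda$, where $\Lambda=\operatorname{diag}(I,\delta I)$. Thus $\|W\|=O(1/(w\delta^2))$. With $\nu=W^{-1}(\xi_N,\zeta_N)$, the optimality condition reads
\[
\begin{bmatrix}\Omega&B_N^\top\\B_N&-W\end{bmatrix}
\begin{bmatrix}\mathbf u\\ \nu\end{bmatrix}
=-\begin{bmatrix}\Omega_0\\A_N\end{bmatrix}\xi_0 .
\]
For $\delta=0$ and $W=0$, this is the optimality condition of \eqref{limit}. Its matrix is invertible, since $B_N$ has full row rank by regularity and $N\ge\bar n$. Hence the solution is rational in $(D,Z,\delta,W)$ and smooth near such a point. Taylor's formula gives \eqref{expand} and the bound on the solution. The rank of $B_N$ remains full for small $\delta$, so the model is controllable. The last claim holds because $D_1$ enters only through $[A_c~b]+\delta D_1$. \hfill$\Box$

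\subsection{Proof of Lemma \ref{l2}}

Step 1. We recall why a zero terminal constraint is stabilizing, cf.\ \cite{KP}. Consider a controllable pair, a horizon at least equal to its dimension, and a stage cost which is semidefinite in the state and definite in the input. Let $V$ be the value function. Suppose that the closed loop has a complex eigenvector $x$ whose eigenvalue $s$ satisfies $|s|\ge1$. The shifted optimal inputs $u_1,\dots,u_{N-1},0$ are feasible from $sx$ and cost at most $V(x)\le V(sx)$. Hence they are optimal, and uniqueness gives $u_{i+1}=su_i$ with $u_N=0$. So all inputs vanish and $x_N=s^Nx\neq0$, a contradiction.

Step 2. Fix $g\neq0$ and let $D_2\psi=gu$. The pair is regular if $g$ is cyclic for $Z_2$ and the spectra of $Z_2$ and $A_c$ are disjoint. If we allow $\zeta_0\neq0$ in \eqref{limit}, then $u_0=K_\xi\xi_0+K_\zeta\zeta_0$, where $K_\zeta$ is rational in $Z_2$. If $K_\zeta=0$, the closed loop matrix is block triangular with diagonal block $Z_2$. By Step 1, this is impossible for unstable $Z_2$. Hence the pair is regular with $K_\zeta\neq0$ for all $Z_2$ in an open dense set.

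Step 3. For such a $Z_2$ and any $T\in\R^{d\times r}$, let
\[
D_2\psi=gu+T(A_c\xi+bu)-Z_2T\xi .
\]
Then $\zeta'=\zeta-T\xi$ satisfies $\zeta'_{i+1}=Z_2\zeta'_i+gu_i$ and $\zeta'_0=-T\xi_0$. The cost and the terminal constraint are unchanged. So the pair is regular and $K^0=K_\xi-K_\zeta T$, which takes every value. \hfill$\Box$

\subsection{Proof of Lemma \ref{l3}}

a) Put $\eta_i=u_i-L\xi_i$. Then $\zeta_N=\sum_iZ_2^{N-1-i}g\eta_i$, which can take any value. It vanishes exactly if
\[
\sum_{i=0}^{N-1}\eta_is^{N-1-i}=(1-s/\mu)^d\sum_{i=0}^{N-d-1}\sigma_is^{N-d-1-i}
\]
for some numbers $\sigma_i$. In these variables, \eqref{limit} is a strictly convex quadratic program with the constraint $\xi_N=0$. Its data are polynomial in $(L,1/\mu,A_c,b)$. At $1/\mu=0$ we have $\eta_0=\dots=\eta_{d-1}=0$ and $\eta_{d+i}=\sigma_i$, so the constraint has full rank because $N-d\ge r$. Thus, for large $\mu$, the pair is regular and the optimal $\sigma_0$ equals $\varphi(L,1/\mu)\xi_0$, where $\varphi$ is smooth in $(L,1/\mu,A_c,b)$. The formula for $K^0$ follows from $\eta_0=(-\mu)^{-d}\sigma_0$. The formula for $K^1$ follows from Lemma \ref{l1}, with $\dot\varphi$ the derivative of $\varphi$ with respect to $b$ in the direction $a$.

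b) Let $K^\circ$ be the gain for $(A_c,b)$ with stage cost $\ell$, horizon $N-d$ and a zero terminal constraint. The description of the case $1/\mu=0$ gives
\[
\varphi(L,0)=(K^\circ-L)\Phi^d,\qquad
\dot\varphi(L,0)=\dot K^\circ\Phi^d+(K^\circ-L)\sum_{i=0}^{d-1}\Phi^{d-1-i}aL\Phi^i .
\]
If $\Phi e=se$, $|s|\ge1$ and $\varphi(L,0)e=0$, then $(A_c+bK^\circ)e=se$. This contradicts Step 1 of the previous proof.

Now let $s$ be an eigenvalue of $\Phi$ but not of $A_c$. Its eigenvector is $e(s)=(sI-A_c)^{-1}b$, and $Le(s)=1$. Therefore
\begin{align}\label{dphi}
\dot\varphi(L,0)e(s)=s^d\dot K^\circ e(s)+(K^\circ-L)\sum_{i=0}^{d-1}s^i\Phi^{d-1-i}a .
\end{align}
Choose $L_0$ with $L_0b=1$ and $L_0a\neq0$, and let $L=tL_0$ with $t\to\infty$. Then $\Phi/t\to bL_0$, so $\Phi$ has an eigenvalue $s$ with $s/t\to1$. Divided by $t^d$, the expression \eqref{dphi} tends to $-d\,L_0a\neq0$.

By Ackermann's formula, $L$ is a symmetric polynomial function of the eigenvalues $\rho_1,\dots,\rho_r$ of $\Phi$. Hence \eqref{dphi} with $s=\rho_j$ is, for each $j$, a rational function of these eigenvalues which is not identically zero. For a generic real spectrum none of these functions vanishes, and the Hautus test gives observability.

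c) Take $L$ with a generic real spectrum and $\mu$ large. By continuity, $(\dot\varphi(L,1/\mu),A_c+bK^0)$ is observable. By a), the pair $(K^1,A_c+bK^0)$ is then observable at $(D+\tau D^a,Z)$ for large $\tau$. So its observability determinant is a nonzero rational function on $\mathcal P$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l4}}

Step 1. By the Cayley--Hamilton theorem,
\begin{align}\label{det}
\det\begin{bmatrix}\xi&\cdots&\Phi^r\xi\\ t_0C\xi&\cdots&t_rC\Phi^r\xi\end{bmatrix}
=\det[\xi,\dots,\Phi^{r-1}\xi]\ \sum_{i=0}^r\chi_it_iC\Phi^i\xi ,
\end{align}
and the sum does not change if a constant is added to all $t_i$. In (C3) we may therefore assume $0=t_0\le\dots\le t_r=1$, which is a compact set. It follows that fitting $\mathcal C$ is an open condition. Moreover, locally uniformly in $(\Phi,C)$, the sum has modulus at least $c|t_r-t_0||\xi|$ for monotone $t$ and $\xi\in\mathcal C$.

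Choose a compact ball $\mathcal V'$ of regular pairs around $(D^*,Z^*)$ on which $(A_c+bK^0,K^1)$ fits $\mathcal C$. Let $\mathcal V$ be the ball with half the radius. All constants below are independent of $k$, $\delta$ and $\{\lambda_k\}$, and $\delta^*$ is small compared with them.

Step 2. Put $\delta_k=\delta\lambda_{k_0+1}\cdots\lambda_k$ and $D(k)=E(k)/\delta_k$. We prove by induction that
\begin{align}\label{ind}
\|D(k)-D(k-1)\|\le\delta_k^2,\qquad \xi(k)\in\mathcal C,\qquad |\xi(k)|\ge\delta_k^{-3},\qquad \Delta(\Phi(k),\xi(k))\ge\delta_k^{1/2},
\end{align}
where the first condition is omitted for $k=k_0$. The case $k=k_0$ is part of \eqref{entry}. Suppose that \eqref{ind} holds up to time $k$. Since $\sum_j\delta_j^2\le\delta^2/(1-\hi^2)$, the pairs $(D(j),Z)$ stay in $\mathcal V'$. Also $1/(w(j)\delta_j^2)=O(\delta_j^4)$, because $\epsilon$ is bounded. Let $C_j=K^1(D(j),Z)$. By Lemma \ref{l1}, the pair $(\Phi(j),C_j)$ fits $\mathcal C$ with uniform margins, and
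\begin{align}\label{dK}
K(j+i)-K(j)=(\delta_{j+i}-\delta_j)C_j+O(\delta_j^2)\qquad(0\le i\le r,\ k_0\le j\le k-i).
\end{align}

Step 3. We show that $S(k+1)\ge c\,\delta_{k+1}^{-3}I$. For $k<k_0+r$ this follows from \eqref{entry}. Otherwise put $j=k-r$, $\Phi=\Phi(j)$, $\xi=\xi(j)/|\xi(j)|$ and
\[
\Psi=[\psi(j),\dots,\psi(j+r)]/|\xi(j)| .
\]
Subtract $K(j)$ times the first $r$ rows of $\Psi$ from its last row. By \eqref{dK}, column $i$ then has the upper part $\Phi^i\xi+O(\delta_j)$ and the last entry $(\delta_{j+i}-\delta_j)C_j\Phi^i\xi+O(\delta_j^2)$. The last row is $O(\delta_j)$. Hence \eqref{det} and Step 1 give
\[
|\det\Psi|\ge c\,\Delta(\Phi,\xi)(\delta_j-\delta_{j+r})-O(\delta_j^2)\ge c'\delta_j^{3/2}.
\]
Since $\Psi$ is bounded, its least singular value is at least $c''\delta_j^{3/2}$. As $\bar N\ge r+1$, the least eigenvalue of $S(k+1)$ is at least a constant times $\delta_j^3|\xi(j)|^2\ge\delta_j^{-3}$. The claim follows from $\delta_{k+1}\ge\lo^{r+1}\delta_j$.

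Step 4. By \eqref{update} and Step 3,
\[
D(k+1)-D(k)=\frac{1-\lambda_{k+1}}{\lambda_{k+1}}\,D(k)(I+S(k+1))^{-1}=O(\delta_{k+1}^3).
\]
This gives the first condition in \eqref{ind} at time $k+1$. The second and third follow from (C1). Consequently \eqref{dK} extends to time $k+1$, and $\Phi(k+1)-\Phi(k)=O(\delta_k)$. By (C2), there is a fixed $\beta>\hi^{1/2}$ with
\[
\Delta(\Phi(k),\xi(k+1))\ge\frac{|\det\Phi(k)|}{|\Phi(k)|^r}\,\Delta(\Phi(k),\xi(k))\ge\beta\delta_k^{1/2}.
\]
On bounded sets, $\Delta$ is Lipschitz in $\Phi$, uniformly in $\xi$. Thus
\[
\Delta(\Phi(k+1),\xi(k+1))\ge\beta\delta_k^{1/2}-O(\delta_k)\ge\delta_{k+1}^{1/2},
\]
and the induction is complete. Lemma \ref{l1} now gives (P1) and (P3). Property (P2) holds since $E(k)=O(\delta_k)$ and $Z$ is constant, and (P4) follows from (C1). The claim on $S(k)$ follows from Step 3. \hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}

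Step 1 (a cone). Call $\Phi$ \emph{expanding} if its eigenvalues are real and simple, with
\[
\rho_1>\lo^{-3},\qquad -\rho_1<\rho_j<0\ \ (j\ge2),\qquad |\det\Phi|>\hi^{1/2}\rho_1^r .
\]
Such matrices form a nonempty open set. Let $e$ be the eigenvector for $\rho_1$, and let $Ce\neq0$. Use the maximum norm in eigencoordinates $\xi^1,\dots,\xi^r$, and the cone defined by $\xi^1\ge0$ and $|\xi^j|\le\theta\xi^1$ for $j\ge2$, where $0<\theta\le1$. Then (C1) and (C2) hold. The characteristic polynomial is $(s-\rho_1)\sum_{i<r}\pi_is^i$ with all $\pi_i>0$, and
\[
\sum_{i=0}^r\chi_it_iC\Phi^ie=Ce\sum_{i=0}^{r-1}\pi_i\rho_1^{i+1}(t_{i+1}-t_i).
\]
This is nonzero for monotone nonconstant $t$. By compactness, $(\Phi,C)$ fits the cone for all small $\theta$.

Step 2 (reference data for a). By Lemmas \ref{l2} and \ref{l3} c), there is a regular pair $(D^*,Z^*)\in\mathcal P$, with $Z^*$ arbitrarily close to the block of the given exact model, such that $\Phi=A_c+bK^0$ is expanding and $(K^1,\Phi)$ is observable. By Step 1, $(\Phi,K^1)$ fits a cone $\mathcal C$. Choose $\xi(0)\in\operatorname{int}\mathcal C$ cyclic for $\Phi$.

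Define a reference trajectory by $u(j)=K^0\xi(j)+\eta_j$, where $\eta_j=0$ unless $-r\le j<0$. It extends backwards in time because $\Phi$ is invertible. For $-r\le j<0$, the determinant of $[\psi(j),\dots,\psi(j+r)]$ is a polynomial in $\eta$. If $\eta_j=1$ and the other entries vanish, it equals $\pm\det[\Phi^{j+1}\xi(0),\dots,\Phi^{j+r}\xi(0)]\neq0$. So we can choose $\eta$ such that all these $r$ determinants are nonzero.

Step 3 (proof of a). Let $E(0)=\delta D$, and let the initial state and the window be $\delta^{-4}$ times given signals. Let $\delta\to0$, and let $(D,Z)$ and these signals tend to the reference data. By induction on $k$, Lemma \ref{l1} and \eqref{update} show three things for $1\le k\le r$, uniformly in the relaxation parameters. First, $\delta^4\psi(k-1)$ tends to its reference value. Second, $S(k)\ge c\delta^{-8}I$. Third, $E(k)/(\delta\lambda_1\cdots\lambda_k)\to D^*$. Hence \eqref{entry} holds with $k_0=0$ for a small fixed $\delta$ and all data in a neighborhood of the reference data. This gives an open set, and Lemma \ref{l4} applies. The estimates and their limit lie in $\mathcal U$, because $\|E(k)\|\le\|E(0)\|=O(\delta)$.

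Step 4 (reference data for b). By Lemma \ref{l3} b), there is an $L$ such that $\Phi=A_c+bL$ is expanding and neither $\varphi(L,0)$ nor $\dot\varphi(L,0)$ annihilates $e$. By Step 1, both $(\Phi,\varphi(L,0))$ and $(\Phi,\dot\varphi(L,0))$ fit one cone $\mathcal C$. Choose $\xi(0)\in\operatorname{int}\mathcal C$ cyclic for $\Phi$. Choose $(\tilde D(0),Z^*)\in\mathcal P$ as in Lemma \ref{l3}, so that $\tilde D_2(0)=gh_0$ with $h_0=[-L~~1]$.

Define a reference trajectory by $u(k)=K^0(\tilde D(k),Z^*)\xi(k)$ and
\[
\tilde D(k)=\tilde D(k-1)\big(I-(1-\lambda_k)P_k\big)\quad(1\le k\le r),\qquad \tilde D(k)=\tilde D(r)\quad(k>r),
\]
where $P_k$ is the orthogonal projector onto the span of $\psi(0),\dots,\psi(k-1)$. Then $\tilde D_2(k)=gh_k$ for row vectors $h_k$. We claim that for each $k$, as $\mu\to\infty$,
\begin{align}\label{mulim}
h_k\to h_0,\qquad \xi(k)\to\Phi^k\xi(0),\qquad (-\mu)^dh_k\psi(k)\to\varphi(L,0)\Phi^k\xi(0).
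\end{align}
Indeed, if the first two limits hold at time $k$, then Lemma \ref{l3} a) gives regularity, the third limit, and the second limit at time $k+1$. For $k<r$, the vectors $\psi(0),\dots,\psi(k)$ tend to independent vectors in $\ker h_0$. So $h_kP_{k+1}\to0$, which gives the first limit at time $k+1$.

Let $t_l=\lambda_{l+1}\cdots\lambda_r$ for $l<r$ and $t_l=1$ for $l\ge r$. Then $h_r\psi(l)=t_lh_l\psi(l)$. For $0\le j<r$, replace the last row of $[\psi(j),\dots,\psi(j+r)]$ by the entries $(-\mu)^dh_r\psi(l)$. This multiplies the determinant by a nonzero number. By \eqref{mulim}, the new determinant tends to \eqref{det} with $C=\varphi(L,0)$, with $\xi=\Phi^j\xi(0)$ and with the monotone nonconstant sequence $t_j,\dots,t_{j+r}$. This limit is nonzero by (C3). Hence these $r$ matrices are nonsingular for large $\mu$.

We have $\tilde D(r)=\tilde D(0)\Pi$ with $\Pi$ invertible. Adding $\tau D^a\Pi^{-1}$ to $\tilde D(0)$ keeps the pair in $\mathcal P$, leaves the reference trajectory unchanged, and adds $\tau D^a$ to $\tilde D(r)$. Fix first $\mu$ and then $\tau$ sufficiently large, and put $D^*=\tilde D(r)$. By Lemma \ref{l3} a), at $(D^*,Z^*)$ the matrix $A_c+bK^0$ is close to $\Phi$, and a nonzero multiple of $K^1$ is close to $\dot\varphi(L,0)$. So $(A_c+bK^0,K^1)$ fits $\mathcal C$. Moreover, $\xi(r)$ lies in $\operatorname{int}\mathcal C$ and is cyclic for $A_c+bK^0$.

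Step 5 (proof of b). Scale the cold start as in Step 3, and let the scaled data tend to $(\tilde D(0),Z^*,\xi(0))$ while $\delta\to0$. By induction on $k$, the vectors $\delta^4\psi(k)$ tend to their reference values for $k<2r$. Here we use that $(I+S(k))^{-1}\to I-P_k$ for $k\le r$, since the reference regressors are independent, and that $S(k)\ge c\delta^{-8}I$ for $r<k\le2r$, by Step 4. In particular $E(r)/\delta\to D^*$. Thus \eqref{entry} holds with $k_0=r$ on an open set of cold starts. Lemma \ref{l1} covers the times $k<r$, and Lemma \ref{l4} covers the rest. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

Step 1 (the gain map). Here $\mathcal Y=\R^{\bar n}$, and $A_c$ and $b$ are scalars. Let $Z_2$ have a cyclic vector $g$ and characteristic polynomial $\chi$. Put $h(\kappa)=[A_c-\kappa~~b]$, so that $h(\kappa)\psi_i=\xi_{i+1}-\kappa\xi_i$ in \eqref{limit}. The pair with $D_2=gh(\kappa)$ is regular if $\chi(\kappa)\neq0$. Given $\xi_0=1$ and $\xi_N=0$, the constraint $\zeta_N=0$ means that
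\begin{align}\label{div}
\chi(s)\quad\text{divides}\quad(s-\kappa)\sum_{i=0}^{N-1}\xi_is^{N-1-i}-s^N .
\end{align}
Let $f_N(\kappa)$ be the optimal $\xi_1$. For $N=d+1$, the polynomial in \eqref{div} must equal $(\xi_1-\kappa)\chi(s)$. Setting $s=\kappa$ gives
\[
f_{d+1}(\kappa)=\kappa-\kappa^{d+1}/\chi(\kappa).
\]

Step 2 (a cycle). Let $\chi^*(s)=(s-\theta)^{d-3}(s^3+\frac38s^2-\frac12s-\frac38)$, and let $f$ be the map $f_{d+1}$ for $\chi^*$. For $\theta=0$ we have $f(\pm1)=\mp1$ and $f'(-1)=0$. So there are arbitrarily short compact intervals $J_\pm$ around $\pm1$, free of zeros of $\chi^*$, with $f(J_\pm)\subset\operatorname{int}J_\mp$. This persists for a small $\theta\neq0$, which we fix.

Now take $\chi(s)=\rho^d\chi^*(s/\rho)$, and substitute $\xi_i=\rho^i\tilde\xi_i$ and $\kappa=\rho\tilde\kappa$ with $\tilde\kappa\in J_\pm$. The constraint \eqref{div} becomes the one for $\chi^*$. The solution for horizon $d+1$, padded with zeros, is feasible and costs $O(\rho^{2d})$. Hence the optimal solution has $\tilde\xi_i=O(1/\rho)$ for $i>d$. Since $\chi^*(0)\chi^*(\tilde\kappa)\neq0$, the constraint determines $\tilde\xi_1,\dots,\tilde\xi_d$ as continuous functions of $\tilde\kappa$ and the remaining variables. Therefore $f_N(\rho\tilde\kappa)/\rho\to f(\tilde\kappa)$ uniformly as $\rho\to\infty$, with equality if $N=d+1$.

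Let $n(\kappa)=h(\kappa)^\top/\|h(\kappa)\|$ and $\gamma(\kappa,\kappa')=n(\kappa)^\top n(\kappa')$. If $\kappa,\kappa'$ lie in different intervals $\rho J_\pm$, then $|\gamma|<1$, and $|\gamma|\to1$ uniformly as $\rho\to\infty$. We can thus fix $\rho$ such that, for all such $\kappa,\kappa'$,
\begin{align}\label{cyc}
f_N(\rho J_\pm)\subset\operatorname{int}\rho J_\mp,\qquad
|\gamma(\kappa,\kappa')|\le\bar\gamma<1,\qquad
|\kappa'\gamma(\kappa,\kappa')|\ge\beta>1 .
\end{align}
In the first example of Section \ref{sec:ex}, $N=d+1$ and $\gamma(6/5,-6/5)=12/13$. There \eqref{cyc} already holds for $\rho=6/5$ and short intervals.

Step 3 (the closed loop). Let $Z^*$ have the block $Z_2$ just constructed, and let $p^*=(0,g)$. Put $\kappa_{-1}=\rho$ and $\kappa_k=\xi(k+1)/\xi(k)$. Let $t(\kappa)$ be the unit vector along $(b,\kappa-A_c)$. It is orthogonal to $n(\kappa)$, and $\psi(k)$ is parallel to $t(\kappa_k)$. Write
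\[
E(k)=\delta_k\big(p_kn(\kappa_{k-1})^\top+q_kt(\kappa_{k-1})^\top\big),\qquad \delta_{k+1}=\gamma_k\delta_k,\qquad\gamma_k=\gamma(\kappa_{k-1},\kappa_k).
\]
Since $E(k+1)=E(k)(I+\psi(k)\psi(k)^\top)^{-1}$, multiplication by $n(\kappa_k)$ and by $t(\kappa_k)$ gives
\begin{align}\label{pq}
\|p_{k+1}-p_k\|\le\frac{\|q_k\|}{|\gamma_k|},\qquad
\|q_{k+1}\|\le\frac{\|p_k\|+\|q_k\|}{|\gamma_k|\,\xi(k)^2}.
\end{align}
For $\kappa_{k-1}\in\rho J_\pm$, Lemma \ref{l1} gives $\kappa_k=f_N(\kappa_{k-1})+O(\omega_k)$, provided that
\[
\omega_k=\|p_k-p^*\|+\|q_k\|+\|Z-Z^*\|+|\delta_k|+(\delta_k\xi(k))^{-2}
\]
is small. By \eqref{cyc}, there is an $\bar\omega>0$ such that $\omega_k\le\bar\omega$ implies $\kappa_k\in\rho J_\mp$. As long as this holds, $|\delta_k|$ shrinks by at least the factor $\bar\gamma$, while $|\delta_k\xi(k)|$ and $|\xi(k)|$ grow by at least the factor $\beta$. By \eqref{pq}, $\|q_k\|$ and $\|p_k-p_0\|$ are then $O(\|q_0\|+\xi(0)^{-2})$, uniformly in $k$. So if $\omega_0$ is sufficiently small, induction gives $\omega_k\le\bar\omega$ for all $k$. For a small fixed $\delta_0>0$, this condition defines a nonempty open set of cold starts. Properties (P2) and (P4) follow from the above rates, and (P1) and (P3) follow from Lemma \ref{l1}. All estimates are within $O(\omega_0)$ of the exact model with block $Z^*$. \hfill$\Box$

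\subsection{Proof of Theorem \ref{t3}}

Let $N'=N$ if $d=0$ and $N'=N-1$ otherwise, so that $N'\ge r$. Let $V$ be the value function for $(A_c,b)$ with stage cost $\ell$, horizon $N'$ and a zero terminal constraint. It is a positive definite quadratic form.

Step 1. Since $Z=0$, the predictions depend only on $\psi_i$. For small $\|E\|$, the inputs which attain $V(\xi)$ can be corrected by $O(\|E\|\|\xi\|)$ so that the model gives $\xi_{N'}=0$. If $d\ge1$, we append a zero input. In both cases $x_N=0$. Hence, for every $w\ge0$, the value of \eqref{mpc} is at most $V(\xi)+O(\|E\|)\|\xi\|^2$, and its optimal inputs are $O(\|\xi\|)$.

Step 2. Let $\xi^+=A_c\xi+bu_0$. We claim that there are $\delta_0$ and $w_0$ such that $V(\xi^+)\le V(\xi)-\frac12\ell(\xi,0)$ whenever $\|E\|\le\delta_0$ and $w\ge w_0$. Otherwise there is a sequence of violations with $\|\xi\|=1$, $E\to0$ and $w\to\infty$. By Step 1, a subsequence of the optimal solutions converges to a trajectory of $(A_c,b)$ with $\xi_N=0$ and cost at most $V(\xi)$. Its tail, padded with a zero if $d=0$, is feasible for $V(\xi^+)$. So $V(\xi^+)\le V(\xi)-\ell(\xi,u_0)$ in the limit, a contradiction.

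Step 3. Since $\|E(k)\|$ is nonincreasing, $\|E(k)\|\le\delta_0$ for all large $k$. Fix $\varrho>0$ and let $k$ be large. If $V(\xi(k))\ge\varrho$, then $w(k)\ge w_0$, and $V$ decreases by a fixed factor. If $V(\xi(k))<\varrho$, then $V(\xi(k+1))\le c\varrho$ by Step 1, with $c\ge1$ independent of $\varrho$. Thus $\limsup_kV(\xi(k))\le c\varrho$. Since $\varrho$ is arbitrary, the state converges to zero, and by Step 1 so does the input. \hfill$\Box$

\subsection{Proof of Lemma \ref{l5}}

The vector $x(k)$ is a linear function of $z(k-m+1)$ and $v(k-m+1),\dots,v(k-1)$. This function is injective, because the plant is observable and $m\ge n$. Its range therefore has dimension $n+m-1$. On this range, $x(k+1)$ is a linear function of $(x(k),u(k))$. Any linear extension which shifts the past inputs correctly gives a model \eqref{sys}. Since the plant is controllable, every point of the range is reached from rest, so the range is $\mathcal R$. The subspace $\mathcal Y\cap\mathcal R$ consists of the free responses and has dimension $n\ge1$. Hence $\dim(\mathcal Y+\mathcal R)=mp+m-1=\bar n$ and $d=mp-n$. \hfill$\Box$

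\end{document}
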